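# Value Function Approximation from Adaptively Collected Samples: Local Smoothing Is Optimal up to Squaring the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor and Parr proposed protecting $L_1$-Regularized Approximate Linear Programming (RALP) from noise by averaging the constraints of nearby samples. Their guarantee is asymptotic, and it requires differentiable dynamics and uniformly drawn states. We show that a form of their idea is universal. We give a locally smoothed linear programming method that accepts any dictionary, any dynamics, and $n$ noisy transitions collected by any adaptive rule, including a single trajectory. At horizon $H=1/(1-\gamma)$, its maximum error is at most three times the minimax error, at horizon $O(H^2\log n)$, of an estimator that knows the transition model and has the same sample locations fixed in advance. The comparison involves no dimension, covering number or mixing time. Its proof shows that any data set from which a convex class of value functions can be learned must contain near-repetitions of states. We also prove that no algorithm can improve the horizon $H^2\log n$ by more than a factor $O(\log(H\log n))$.

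## 1 Introduction

Large Markov Decision Processes (MDPs) are usually solved by fitting a value function to sampled transitions. The Bellman equation involves an expectation over next states, but a sample reveals only one next state. A simulator can be reset to supply more. A physical system usually cannot, and the states it visits depend on the very noise that the learner needs to average away.

Taylor and Parr [19] met this problem in RALP [15], where one lucky transition can determine the value of a state. Their remedy, Locally Smoothed RALP (LS-RALP), treats similar samples as though they were resets. It worked well on trajectory data, which their theory does not cover. This raises a basic question. Is averaging over near-repetitions merely one way to remove noise, or is it close to the best that can be done?

We show that, in the worst case over dynamics, it is close to the best. For every symmetric convex class of value functions with a free constant term, we prove two things.

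- **Near-repetitions are necessary.** If any estimator can learn the class from a set of sample locations at a long horizon, then every function in the class nearly attains its extreme values on a large cluster of samples that the class can barely tell apart.
- **Near-repetitions are sufficient, however they were collected.** Linear programs smoothed over such clusters match, at horizon $H$, the best model-based, fixed-design estimator at horizon $O(H^2\log n)$.

The change of horizon is unavoidable. We construct RALP dictionaries for which adaptively collected samples defeat every estimator at horizon $H$, although the same locations, fixed in advance, would give arbitrarily small error at nearly horizon $H^2\log n$.

Section 2 fixes notation and Section 3 reviews LS-RALP. Section 4 presents the method, and Section 5 proves its guarantee. Section 6 works out two examples, the second of which is the lower bound. Section 7 concludes.

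## 2 Framework and Notation

The state space $\mathcal S$ is a compact metric space, possibly finite. The action set $\mathcal A$ is finite, and $\mathcal X=\mathcal S\times\mathcal A$. Sampling $x\in\mathcal X$ produces a reward $r$ and a next state $s'\in\mathcal S\cup\{\bot\}$, where $\bot$ ends the episode. Mean rewards are bounded and measurable. The discount factor is $\gamma$, and the *horizon* is $H=1/(1-\gamma)$.

For a function $Q$ on $\mathcal X$, let $V_Q(s)=\max_aQ(s,a)$ and $V_Q(\bot)=0$. The optimal Q-function is the unique bounded solution of
$$Q^*(x)=\mathbb E[\,r+\gamma V_{Q^*}(s')\mid x\,],$$
and $V^*=V_{Q^*}$. We write $\|\cdot\|$ for the maximum norm.

A nonempty set $\mathcal G$ of continuous functions on $\mathcal X$ is *admissible* if it is convex, closed under negation, and closed under adding constants. The main example is the RALP class
$$\mathcal G=\{c+\Phi w:\ c\in\mathbb R,\ \|w\|_1\le\psi\}.\tag{1}$$
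Linear spans, Hölder balls and balls in reproducing kernel Hilbert spaces are also admissible once constants are added. So is the set of continuous functions within distance $\alpha$ of an admissible class, which allows for approximation error. We assume $Q^*\in\mathcal G$ and $\|Q^*\|\le B$. We make no smoothness or density assumption on the transitions.

The learner receives $n\ge3$ samples $(x_i,r_i,s_i')$. **Each $x_i$ may depend arbitrarily on the earlier samples.** Given $x_i$ and the past, $(r_i,s_i')$ is drawn from the MDP. The noise
$$\xi_i=r_i+\gamma V^*(s_i')-Q^*(x_i)$$
is assumed $\nu$-sub-Gaussian for a known $\nu>0$. That is, the conditional expectation of $e^{t\xi_i}$ is at most $e^{t^2\nu^2/2}$ for all $t$. Rewards in $[0,1]$ always permit $\nu=H/2$.

We compare this learner with a better informed one. Fix $x_1,\dots,x_n$, a distribution $\rho$ on $\mathcal S$, and a horizon $H'$. Consider estimators that are given $\mathcal G$, the entire transition kernel, and one independent reward drawn at each $x_i$. Define
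$$\mathcal R(H')=\mathcal R(H';x_1,\dots,x_n)\in[0,\infty]$$
as the infimum of those $\epsilon$ for which some such estimator achieves
$$\Pr\big(\|\hat V-V^*\|_{1,\rho}\le\epsilon\big)\ge3/4$$
on every MDP with horizon $H'$, with $Q^*\in\mathcal G$, and with $\nu$-sub-Gaussian reward noise. Here $\|\cdot\|_{1,\rho}$ is the $\rho$-weighted $L_1$ norm used in the RALP bounds. Our results hold for every $\rho$, including a point mass.

## 3 Locally Smoothed Approximate Linear Programming

We first recall LS-RALP, and then explain what its analysis leaves unresolved.

### 3.1 LS-RALP Background

RALP minimizes a weighted average of an $L_1$-constrained linear value function, subject to one Bellman inequality per sample. With sampled next states, the most favorable outcome supplies the binding inequality. LS-RALP replaces each sampled backup by a kernel-weighted average of the backups at nearby states with the same action.

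Taylor and Parr [19] prove that, for a suitably shrinking bandwidth, the solution approaches the one computed from exact expectations. They assume uniform sampling and continuously differentiable rewards, transitions and features.

### 3.2 LS-RALP Weaknesses

This argument treats each Bellman backup as a nonparametric regression target. It therefore needs smooth dynamics even when the features represent $Q^*$ exactly. It also requires the user to supply a metric and a bandwidth.

Trajectory data creates a second difficulty. Smoothing weights computed from the whole data set depend on later states, and later states depend on earlier noise. The usual remedy is a confidence bound that is uniform over the function class, at a cost that grows with its dimension [1]. For linear regression with adaptive covariates, Lattimore [11] showed that such a cost cannot be removed in general.

Finally, it is not evident that one should average locally at all. The feature vector of a state can be the average of many distant feature vectors. An estimator that used such relations might succeed when no two samples are close.

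## 4 Forward-Smoothed Approximate Linear Programming

Our method, Forward-Smoothed RALP (FS-RALP), lets the features decide which samples are neighbors. It averages a sample only with neighbors that arrive later, and it smooths both sides of each constraint.

For a scale $\epsilon>0$, define
$$\mathcal U_\epsilon=\{u:\mathcal X\to[0,1]\ :\ \epsilon u\in\mathcal G\},\qquad d_\epsilon(x,y)=\sup_{u\in\mathcal U_\epsilon}\big(u(y)-2u(x)\big).$$
The set $\mathcal U_\epsilon$ is convex and closed under $u\mapsto1-u$. If $d_\epsilon(x,y)$ is small, then every $u$ that is near zero at $x$ is also near zero at $y$. This is a one-sided, linearized relative of Dubiner's distance in approximation theory [5].

Fix a failure probability $\delta\in(0,1)$ and set
$$\ell=\ln(2n^2/\delta),\qquad\tau=\nu\sqrt{2\ell},\qquad\epsilon_m=\frac{8H\tau}{\sqrt m}\quad(m=1,\dots,n).$$
For $j,m\le n$, the *window* $W_{j,m}$ consists of the first $m$ indices $i\ge j$ such that
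$$d_{\epsilon_m}(x_j,x_i)\le\frac1{12H}.\tag{2}$$
If fewer than $m$ indices qualify, the window contains them all and is called *incomplete*. The windows $W_{j,1}=\{j\}$ give the unsmoothed constraints.

**Observation 4.1** *With probability at least $1-\delta$, every complete window $W$ satisfies $\big|\frac1{|W|}\sum_{i\in W}\xi_i\big|\le\tau/\sqrt{|W|}$.*

The function $d_\epsilon$ is a supremum of continuous functions, so it is measurable. Whether $i\in W_{j,m}$ is decided by $x_1,\dots,x_i$, before $\xi_i$ is drawn, and at most $m$ indices are accepted. The exponential supermartingale therefore gives $\mathbb E\exp(t\sum_{i\in W_{j,m}}\xi_i)\le e^{t^2\nu^2m/2}$. The sum exceeds $\tau\sqrt m$ in absolute value with probability at most $2e^{-\ell}=\delta/n^2$, and there are $n^2$ windows. ∎

FS-RALP maintains lower and upper envelopes, starting from $\underline Q_0=-B$ and $\overline Q_0=B$. In round $t$, let $\mathcal C_t$ be the set of $Q\in\mathcal G$ such that, for every complete window $W$,
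$$
\begin{aligned}
\frac1{|W|}\sum_{i\in W}\Big(Q(x_i)-r_i-\gamma V_{\underline Q_{t-1}}(s_i')\Big)&\ge-\frac{\tau}{\sqrt{|W|}},\\
\frac1{|W|}\sum_{i\in W}\Big(Q(x_i)-r_i-\gamma V_{\overline Q_{t-1}}(s_i')\Big)&\le\frac{\tau}{\sqrt{|W|}}.
\end{aligned}\tag{3}
$$
A constraint containing an infinite envelope value is dropped. The new envelopes are
$$\underline Q_t(x)=\inf_{Q\in\mathcal C_t}Q(x),\qquad\overline Q_t(x)=\sup_{Q\in\mathcal C_t}Q(x).$$
After $K=\max\{1,\lceil2H\ln(2B/\epsilon_n)\rceil\}$ rounds, the method returns $\hat Q=(\underline Q_K+\overline Q_K)/2$.

For the class (1), each envelope value is a linear program with at most $2n^2$ smoothed constraints. Intermediate envelopes are needed only at the sampled next states. Each test (2) is also a linear program, with two constraints per point of $\mathcal X$. All scales are used together, so there is no bandwidth to tune.

Several ingredients have precedents. Stable averaging goes back to Gordon [6] and to Ormoneit and Sen [13]. Lakshminarayanan et al. [10] study nonnegative combinations of Bellman inequalities, and Tang et al. [18] iterate upper and lower envelopes over a Lipschitz class. For dependent data, Pazis and Parr [14] and Shah and Xie [16] analyze nearest-neighbor methods under Lipschitz assumptions in a supplied metric. Haußmann et al. [7] analyze fitted Q-iteration under a smoothed coverage condition.

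Among guarantees that require the class to contain only the target function, Xie and Jiang [20] assume independent samples and bounded transition density ratios, and pay for the size of the class. Chen and Qi [3] obtain minimax rates for evaluating a policy with a smooth Q-function, given bounded transition densities and mixing data. We know of no earlier comparison between adaptive and fixed samples that holds for every admissible class with no complexity term.

## 5 Optimality Proof

This section proves the main result. The benchmark $\mathcal R$ is evaluated at the locations that were actually visited, as though they had been fixed in advance of a fresh experiment.

**Theorem 5.1** *Let $\mathcal G$ be any admissible class, and let the samples be collected by any rule as in Section 2. With probability at least $1-\delta$, FS-RALP satisfies $\underline Q_K\le Q^*\le\overline Q_K$ and*
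$$\|\hat Q-Q^*\|\ \le\ \tfrac12\|\overline Q_K-\underline Q_K\|\ \le\ 3\,\mathcal R\big(10^7H^2\ell;\ x_1,\dots,x_n\big).$$

The greedy policy for $\hat Q$ then loses at most $2H$ times this error, and executing it requires no model. Whenever the benchmark's rate depends polynomially on the horizon, FS-RALP attains the same rate in $n$ up to logarithmic factors.

The proof has three steps. The first identifies what FS-RALP needs from the data.

**Lemma 5.2** *On the event of Observation 4.1, $Q^*\in\mathcal C_t$ for all $t$. Suppose also that $\epsilon\ge\epsilon_m$, and that every $u\in\mathcal U_\epsilon$ with $\min u=0$ is at most $1/(8H)$ throughout some complete window of size $m$. Then $\|\overline Q_K-\underline Q_K\|\le\epsilon$.*

If the envelopes of round $t-1$ enclose $Q^*$, then Observation 4.1 shows that $Q^*$ satisfies (3). The first claim follows by induction.

Let $e_t=\frac12\|\overline Q_t-\underline Q_t\|$. Take $Q,Q'\in\mathcal C_t$ and put $f=(Q-Q')/2\in\mathcal G$, ordering the pair so that $\max f=\|f\|$. Suppose $\|f\|>\epsilon/2$. Then
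$$u=\frac{\|f\|-f}{2\|f\|}$$
belongs to $\mathcal U_\epsilon$ and has minimum zero. Hence $f\ge(1-\frac1{4H})\|f\|$ throughout some complete window of size $m$. Subtracting the constraints (3) for this window gives
$$\Big(1-\frac1{4H}\Big)\|f\|\le\gamma e_{t-1}+\frac\tau{\sqrt m}\le\gamma e_{t-1}+\frac{\|f\|}{4H}.$$
Since $\gamma\le(1-\frac1{2H})^2$, we obtain $\|f\|\le(1-\frac1{2H})e_{t-1}$. Taking the supremum over $Q,Q'$,
$$e_t\le\max\Big\{\frac\epsilon2,\ \Big(1-\frac1{2H}\Big)e_{t-1}\Big\}.$$
Finally, $e_0=B$ and $(1-\frac1{2H})^KB\le\epsilon_n/2\le\epsilon/2$. ∎

The second step identifies what *every* estimator needs. It is a two-point argument in which transitions lead to a poorly sampled state, as in the lower bounds of Zanette [21].

**Lemma 5.3** *Let $H'>1$ and $\epsilon>4\mathcal R(H')$. For every $u\in\mathcal U_\epsilon$, at least $(\nu H'/\epsilon)^2$ indices satisfy $u(x_i)<\min u+2/H'$.*

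Subtracting a constant, assume $\min u=u(s^+,a^+)=0$. Put $\gamma'=1-1/H'$ and $f=\epsilon(1-u/2)\in\mathcal G$, so that $V_f(s^+)=\epsilon$.

Consider two MDPs with discount $\gamma'$ and the same kernel. From $x$, they move to $s^+$ with probability $\min\{1,f(x)/(\gamma'\epsilon)\}$ and otherwise terminate. Rewards are Gaussian with variance $\nu^2$. Their mean is zero in the first MDP and
$$z(x)=\max\{f(x)-\gamma'\epsilon,\,0\}$$
in the second. The optimal Q-functions are $0$ and $f$, so the optimal values differ by at least $\epsilon/2$ at every state.

An estimator with error below $\epsilon/4$ identifies each MDP with probability at least $3/4$. The two reward distributions therefore have total variation distance at least $1/2$. Their Kullback–Leibler divergence is $\sum_iz(x_i)^2/(2\nu^2)$, so Pinsker's inequality gives $\sum_iz(x_i)^2\ge\nu^2$. But $z\le\epsilon/H'$, and $z$ vanishes wherever $u\ge2/H'$. ∎

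Lemma 5.3 provides many samples at which $u$ is nearly minimal. They might be far apart, and selecting them might require knowledge of the future. The third step, which is the heart of the proof, shows that convexity forces a tight cluster. It adapts the entropy method for harmonic functions of Kaimanovich and Vershik [8], in the quantitative spirit of Benjamini et al. [2].

**Theorem 5.4** *Let $\mathcal U$ be a convex set of continuous functions $\mathcal X\to[0,1]$, closed under $u\mapsto1-u$. Let $M\ge1$ be an integer, let $0<\eta\le1$, and put $\theta=\sqrt{\eta\ln n}$. Suppose that, for every $u\in\mathcal U$, at least $M$ indices satisfy $u(x_i)\le\min u+\eta$.*

*Then, for every $u\in\mathcal U$ with $\min u=0$, there is a set $J$ of at least $M/2$ indices such that, for all $j,j'\in J$,*
$$u(x_j)\le50\theta\qquad\text{and}\qquad\sup_{v\in\mathcal U}\Big|\sqrt{v(x_j)}-\sqrt{v(x_{j'})}\Big|\le11\sqrt\theta.$$

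We first build a Markov chain on the samples, using convex duality as in Donoho and Liu [4]. Let $\Delta$ be the set of probability vectors in $\mathbb R^n$ whose entries are at most $1/M$. For a bilinear function on two finite-dimensional convex sets, one of them compact, the infimum and supremum can be exchanged [17]. Thus, for every $x\in\mathcal X$,
$$\min_{k\in\Delta}\sup_{v\in\mathcal U}\Big(\sum_jk_jv(x_j)-v(x)\Big)=\sup_{v\in\mathcal U}\min_{k\in\Delta}\Big(\sum_jk_jv(x_j)-v(x)\Big)\le\eta.$$
The inequality follows by spreading $k$ uniformly over $M$ indices supplied by the hypothesis. Let $k(x)$ attain the minimum on the left. Applying the bound to both $v$ and $1-v$ gives
$$\Big|\sum_jk_j(x)v(x_j)-v(x)\Big|\le\eta\qquad\text{for all }v\in\mathcal U.\tag{4}$$

Fix $u$ and a point $x_0$ with $u(x_0)=0$. Let $T=\lceil\sqrt{(\ln n)/\eta}\,\rceil$, so that $T\eta\le2\theta$ and $(\ln n)/T\le\theta$. Draw $I_1\sim k(x_0)$, and draw $I_{t+1}\sim k(x_{I_t})$ for $t=1,\dots,T$. This chain is unrelated to the dynamics of the MDP.

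Let $\mu_t^i$ be the distribution of $I_{T+1}$ when the chain is started from $I_t=i$. Write $\mu[v]=\sum_l\mu(l)v(x_l)$. Iterating (4) gives
$$\mathbb E\,u(x_{I_t})\le2\theta\quad(1\le t\le T),\qquad\big|\mu_t^i[v]-v(x_i)\big|\le2\theta\quad(1\le t\le T+1).\tag{5}$$

Next we find a step of the chain that reveals little about its endpoint. Let $\operatorname{Ent}$ denote Shannon entropy. Since $\mu_t^i=\sum_jk_j(x_i)\mu_{t+1}^j$,
$$g_t(i):=\sum_jk_j(x_i)\operatorname{KL}\big(\mu_{t+1}^j\,\|\,\mu_t^i\big)=\operatorname{Ent}(\mu_t^i)-\sum_jk_j(x_i)\operatorname{Ent}(\mu_{t+1}^j).$$
The expectations telescope:
$$\sum_{t=1}^T\mathbb E\,g_t(I_t)=\mathbb E\operatorname{Ent}(\mu_1^{I_1})\le\ln n.$$
Some $t\le T$ therefore has $\mathbb E\,g_t(I_t)\le\theta$. By (5), some index $i$ then has
$$u(x_i)+g_t(i)\le3\theta.$$
Let $J$ contain those $j$ with $\operatorname{KL}(\mu_{t+1}^j\|\mu_t^i)\le6\theta$. By Markov's inequality, $k(x_i)$ gives $J$ mass at least $1/2$. Its entries are at most $1/M$, so $|J|\ge M/2$.

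It remains to show that $J$ is tight. For distributions $\mu,\mu'$ and $0\le v\le1$, the Euclidean triangle inequality and the standard bound on Hellinger distance give
$$\Big|\sqrt{\mu'[v]}-\sqrt{\mu[v]}\Big|\le\Big(\sum_l\big(\sqrt{\mu'(l)}-\sqrt{\mu(l)}\big)^2\Big)^{1/2}\le\sqrt{\operatorname{KL}(\mu'\|\mu)}.$$
Combine this with (5) and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. For all $j\in J$ and all $v\in\mathcal U$,
$$\Big|\sqrt{v(x_j)}-\sqrt{v(x_i)}\Big|\le2\sqrt{2\theta}+\sqrt{6\theta}\le5.3\sqrt\theta.$$
The triangle inequality gives the bound for pairs in $J$. Taking $v=u$ gives $u(x_j)\le(\sqrt3+5.3)^2\theta\le50\theta$. ∎

Lemma 5.3 and Theorem 5.4 together show that near-repetitions are necessary. Suppose any estimator achieves error below $\epsilon/4$ at horizon $H'\ge2$. Then each $u\in\mathcal U_\epsilon$ is nearly minimal on a cluster of at least $(\nu H'/\epsilon)^2/2$ samples, and *every* function in $\mathcal U_\epsilon$ is constant on that cluster to within $O((\ln n/H')^{1/4})$.

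Convexity is essential here. Sample each point of $\{0,1\}^D$ once, and let $\mathcal U$ contain only the coordinates and their complements. Every such function is minimal on half of the samples, yet any two samples are separated by one of them.

We now prove Theorem 5.1. Work on the event of Observation 4.1, where Lemma 5.2 shows that the envelopes enclose $Q^*$. The rest of the argument is deterministic. Put $H'=10^7H^2\ell$ and $\mathcal R=\mathcal R(H')$, which we may assume finite.

Suppose first that $\epsilon_1\le4\mathcal R$, and take any $\epsilon>4\mathcal R$. By Lemma 5.3, each $u\in\mathcal U_\epsilon$ with minimum zero is below $2/H'\le1/(8H)$ at some sample. Lemma 5.2 with $m=1$ gives $e_K\le\epsilon/2$, and hence $e_K\le2\mathcal R$.

Otherwise, let $m\le n$ be the largest integer with $\epsilon_m>4\mathcal R$. We have
$$\Big(\frac{\nu H'}{\epsilon_m}\Big)^2=\frac{mH'^2}{128H^2\ell}\ge2m.$$
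By Lemma 5.3, $\mathcal U_{\epsilon_m}$ satisfies the hypothesis of Theorem 5.4 with $M=2m$ and $\eta=2/H'$. In particular $2m\le n$. Thus $m<n$, and maximality gives
$$\epsilon_m\le\sqrt2\,\epsilon_{m+1}\le4\sqrt2\,\mathcal R.$$
Also $\theta\le1/(3000H)$, because $\ell\ge2\ln n$.

Take $u\in\mathcal U_{\epsilon_m}$ with minimum zero. Let $J$ be its cluster, so $|J|\ge m$, and let $j$ be the earliest index in $J$. For $j'\in J$ and $v\in\mathcal U_{\epsilon_m}$,
$$v(x_{j'})\le\Big(\sqrt{v(x_j)}+11\sqrt\theta\Big)^2\le2v(x_j)+242\theta\le2v(x_j)+\frac1{12H}.$$
Every member of $J$ therefore passes the test (2), and $W_{j,m}$ is complete. For every $i\in W_{j,m}$, whether or not it lies in $J$, the test gives
$$u(x_i)\le2u(x_j)+\frac1{12H}\le\frac1{30H}+\frac1{12H}\le\frac1{8H}.$$
Lemma 5.2 now yields $e_K\le\epsilon_m/2\le3\mathcal R$. ∎

## 6 Examples

The first example gives an explicit rate for Gaussian features, like those used by Taylor and Parr. The second shows that the horizon in Theorem 5.1 is nearly the best possible.

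### 6.1 Radial Basis Functions

Let $\mathcal S=[0,1]^D$. In (1), give each action any number of Gaussians $\exp(-|s-c|^2/2h^2)$, with arbitrary centers and widths $h\ge h_0$.

Take $u\in\mathcal U_\epsilon$ with $\epsilon\ge\epsilon_n$, and restrict it to a coordinate line. The identity $e^{-t^2/2}=\mathbb E\cos(tZ)$, for standard normal $Z$, bounds its $k$th derivative by $(\psi/\epsilon_n)(\sqrt2/h_0)^k\sqrt{k!}$. For some
$$k=O\big(h_0^{-2}+\ln(2+\psi/\epsilon_n)\big),$$
the Taylor polynomial $p$ of degree $k$ therefore satisfies $|u-p|\le1$ and $|u'-p'|\le1$ on $[0,1]$. Markov's polynomial inequality, $\max|p'|\le2k^2\max|p|$ on $[0,1]$, then gives $|u'|\le5k^2$.

Thus $\mathcal X$ splits into $N_0=|\mathcal A|\lceil240k^2DH\rceil^D$ equal cells, on each of which every such $u$ varies by at most $1/(48H)$. Suppose every cell is visited at least $m$ times. Given $u\in\mathcal U_{\epsilon_m}$ with minimum zero, let $j$ be the first visit to the cell of a minimizer. Then $W_{j,m}$ is complete, and on it $u\le\frac2{48H}+\frac1{12H}=\frac1{8H}$. Lemma 5.2 gives
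$$\|\hat Q-Q^*\|\le4H\tau/\sqrt m.$$
If a trajectory gives each cell a constant fraction of its equal share of visits, this is $O(H\tau\sqrt{N_0/n})$. With the other parameters fixed, the rate is $n^{-1/2}$ up to logarithms, even for discontinuous dynamics.

### 6.2 Nested Trees

In this example, the samples that are worth averaging are exactly those that received positive noise. The construction combines a mistake tree [12] with the Reed–Solomon superimposed codes of Kautz and Singleton [9].

**Theorem 6.1** *Let $H\ge8$, let $L\ge1$ be an integer, let $0<\epsilon\le1/2$, and set $\nu=1$. There exist a finite state space with a root state, a class (1) with $\psi=1$, a transition kernel, and a deterministic rule for collecting $n$ samples, where*
$$L\le\ln n=O\big(L\ln(HL/\epsilon)\big),$$
*with the following property. For every estimator, even one that knows the kernel and the rule, there is an MDP with this kernel and horizon $H$, satisfying the assumptions of Section 2, on which with probability at least $1/3$ both of these hold:*

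1. *The estimate of $V^*$ at the root is wrong by at least $1/2$.*
2. *$\mathcal R(H';x_1,\dots,x_n)\le\epsilon$ for every $\rho$ and every $1\le H'\le H^2L/32$.*

The horizon $H^2L/32$ is $\Omega\big(H^2\ln n/\ln(H\ln n/\epsilon)\big)$. Below this horizon, no algorithm has a guarantee like Theorem 5.1, even if the factor $3$ is replaced by $1/(3\epsilon)$.

**States.** Let $N=\lceil(CHL/\epsilon)^6\rceil$ for a large universal constant $C$, and let $q$ be a prime in $[N^3,2N^3]$. Put
$$p=2/H,\qquad\lambda=\gamma^{1/L},\qquad\kappa=1-p+p\lambda.$$
Since $1-\lambda\le2/(HL)$, we have $1-\kappa\le4/(H^2L)$.

A *hub* of level $l\in\{0,\dots,L\}$ is a string of $l$ symbols from $\mathbb F_q^2$. The root is the empty string, and the children of $h$ are the strings $hj$. Hubs of level $L$ are *leaves*, and the others are *inner*. Each inner hub $h$ has a *probe* $(h,v)$ for every sign string $v$ of length less than $N$. The states are the hubs, the probes, and one extra state $o$.

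Assign each $v$ a distinct polynomial over $\mathbb F_q$ of degree less than $N$, and let $\Gamma(v)\subset\mathbb F_q^2$ be its graph. Each graph has $q$ points, and two graphs share fewer than $N$.

**Features.** There is one feature $\phi_\sigma$ for each choice $\sigma=(\sigma^h)$ of a string in $\{\pm1\}^N$ at every inner hub. Features do not depend on the action. Call $v$ *bad at $h$* if $v$ followed by $-1$ is a prefix of $\sigma^h$. Set $\phi_\sigma(o)=0$, $\phi_\sigma(\text{root})=1$, and
$$
\phi_\sigma(hj)=\begin{cases}0&\text{if }j\in\Gamma(v)\text{ for some }v\text{ bad at }h,\\ \lambda\phi_\sigma(h)&\text{otherwise,}\end{cases}
$$
$$
\phi_\sigma(h,v)=\begin{cases}(1-p)\phi_\sigma(h)&\text{if }v\text{ is bad at }h,\\ \kappa\phi_\sigma(h)&\text{otherwise.}\end{cases}
$$

**Transitions.** The action *stop* terminates. The action *go* moves from a probe of level $l$ to the root with probability $\lambda^l(1-p+\kappa)/(2\gamma)$, and otherwise terminates. This is a probability because $(1-p+\kappa)/2\le1-p/2=\gamma$. From every other state, *go* moves to the root.

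**Sampling rule.** Process the hubs in order of level, labeling each *live* or *dead*. The root is live.

- At a live inner hub $h$, begin with the empty string $v$. Repeat $N$ times: sample *go* at $(h,v)$ and append the sign of the reward to $v$. A child $hj$ is dead if $j\in\Gamma(v)$ for a probe that gave a negative reward, and is live otherwise.
- At a dead inner hub, sample *stop* at the $N$ probes whose strings contain no $-1$. All children are dead.
- Sample each leaf $N$ times, using *go* if it is live and *stop* if it is dead.

Finally, sample *stop* at $o$ a total of $N$ times. If $Z$ is the number of hubs plus one, then $n=NZ$ and $q^{2L}\le Z\le3q^{2L}$. This gives the stated bounds on $\ln n$.

**The samples do not determine the root value.** In the MDP $M_0$, the reward for *go* at a probe of level $l$ is $\pm p\lambda^{l+1}/2$, with a fair sign independent of the transition. All other rewards are zero, so $Q^*=0$.

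In the MDP $M_\sigma$, the reward at $x$ is the deterministic number $\phi_\sigma(x)-\gamma\mathbb E[V_{\phi_\sigma}(s')\mid x]$, so $Q^*=\phi_\sigma$. In all of these MDPs $|\xi_i|\le1$, so the noise is $1$-sub-Gaussian.

Under $M_\sigma$, induction along the sampling rule shows that $\phi_\sigma$ equals $\lambda^l$ at live hubs of level $l$ and zero at dead hubs. The $t$th probe of a live hub $h$ gives the reward $\sigma^h_t\,p\lambda^{l+1}/2$. Every other sampled reward is zero; at live leaves this uses $\lambda^L=\gamma$. For uniformly random $\sigma$, the samples therefore have exactly the same distribution as under $M_0$. The root has value $1$ in every $M_\sigma$ and value $0$ in $M_0$.

Associate with each hub, and with $o$, the *group* of samples taken for it that did not give a negative reward. Let $E$ be the event that all $Z$ groups have at least $N/4$ members. Under the common distribution, Hoeffding's inequality gives
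$$\Pr(E)\ge1-Ze^{-N/8}\ge5/6.$$
The estimate at the root is either at least $1/2$ or less than $1/2$, and one of these occurs together with $E$ with probability at least $1/3$. In the first case choose $M_0$. In the second, averaging over $\sigma$ supplies a suitable $M_\sigma$. It remains to show that $E$ implies the second claim.

**The same locations suffice when fixed in advance.** Fix locations and groups satisfying $E$. For $f\in\mathcal G$, let $y_h$ be its average over the group of $h$, and let $Y$ be the largest absolute group average. At leaves and at $o$, the group average is the value of $f$ itself.

For any $\sigma$, the group of an inner hub contains at most one bad probe. Such a probe can occur only at the first disagreement between $\sigma^h$ and the sampled sign string, taken to be all $+1$ at a dead hub. Since $\|w\|_1\le1$,
$$\big|y_h-f(o)-\kappa\big(f(h)-f(o)\big)\big|\le4/N.$$
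Thus $|f(h)|\le\Lambda Y+8/N$ at every hub, where $\Lambda=(2-\kappa)/\kappa$.

If $v$ is bad at $h$, then $\phi_\sigma$ vanishes at all children indexed by $\Gamma(v)$. If it is not, the graphs of the bad strings meet $\Gamma(v)$ in at most $N^2$ points. In both cases the following holds for $\phi_\sigma$, and hence for every $f\in\mathcal G$:
$$\Big|f(h,v)-(1-p)f(h)-\frac pq\sum_{j\in\Gamma(v)}f(hj)\Big|\le\frac{N^2}q\le\frac1N.$$
Consequently,
$$\|f\|\le\Lambda Y+9/N\qquad\text{for all }f\in\mathcal G.\tag{6}$$

Now take any MDP in the benchmark problem with horizon $H'\le H^2L/32$ and discount $\gamma'$. We have $\Lambda\le1+4(1-\kappa)\le1+1/(2H')$, so $\Lambda\gamma'\le1-1/(2H')$. Let the estimator return $V_Q$ for any $Q\in\mathcal G$ such that
$$Q(x_i)-r_i-\gamma'\,\mathbb E[V_Q(s')\mid x_i]$$
has average at most $\beta=\sqrt{8\ln(8Z)/N}$ in absolute value on every group. The groups are now fixed and the rewards are fresh, so $Q^*$ qualifies with probability at least $3/4$.

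On that event, $f=(Q-Q^*)/2$ has $Y\le\gamma'\|f\|+\beta$. By (6),
$$\|V_Q-V^*\|\le2\|f\|\le4H'\Big(2\beta+\frac9N\Big)=O\Big(H^2L\sqrt{\frac{L\ln N}N}\Big).$$
This is at most $\epsilon$ when $C$ is large enough. ∎

## 7 Conclusion

For convex classes of value functions, learning under arbitrary dynamics requires near-repetitions in the data. Averaging over those repetitions is enough, and it remains valid when the samples are collected adaptively. The cost is a change of horizon from $H$ to about $H^2\log n$, and no algorithm can avoid it.

These results have limits. The benchmark is a worst case over dynamics, so it can be large on problems that additional structure would make easy. The method needs the class and the noise level as inputs. Its neighbor test examines the features on the whole state space, which makes the test a semi-infinite program when that space is continuous. We have not optimized the constants or run experiments. Finally, a factor of $\log(H\log n)$ remains between the horizons in Theorems 5.1 and 6.1.
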